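# The Optimal Dimension of Nearest Neighbor Preserving Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the dimension needed by oblivious nearest neighbor preserving embeddings of Euclidean sets with doubling constant $\lambda$. For distortion $1+\varepsilon$ and failure probability $\delta$, it is $\Theta(\varepsilon^{-2}\log(\lambda/\delta))$, once $\lambda/\delta$ and the ambient dimension are large enough. This improves the bound of Indyk and Naor, and the lower bound holds for arbitrary nonlinear mappings. For large distortion and $\delta=1/2$ there is a phase transition: the optimal dimension stays $\Theta(\log\lambda)$ until the distortion reaches order $\sqrt{\log\lambda}$, and then falls to $1$.

## 1 Introduction

In approximate nearest neighbor search, a finite set $X\subseteq\mathbb R^d$ is preprocessed so that, for a query $q$, one can quickly find a point of $X$ whose distance from $q$ is nearly minimal. A common first step is to reduce the dimension. The Johnson–Lindenstrauss lemma [13] does this while keeping all distances, at the price of a dimension that grows with $|X|$. Indyk and Naor [11] isolated the weaker property that the search actually needs.

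**Definition 1.1** ([11]). *A random mapping $f$ from $\mathbb R^d$ to a normed space is NN-preserving for $X$, with distortion $D$ and failure probability $\delta$, if for each $q\in\mathbb R^d$ and $c\ge1$ the following has probability at least $1-\delta$:*
$$\forall x\in X,\quad \|f(x)-f(q)\|\le c\operatorname{dist}(f(q),f(X))\ \Longrightarrow\ \|x-q\|\le Dc\operatorname{dist}(q,X).$$

Their main theorem says that if $X$ has doubling constant $\lambda$, then a Gaussian matrix with
$$k=O\left(\frac{\log(2/\varepsilon)}{\varepsilon^2}\cdot\log(1/\delta)\cdot\log\lambda\right)\tag{1}$$
rows achieves distortion $1+\varepsilon$. The factor $\log(2/\varepsilon)$ persists in later work on fast embeddings [21] and on other problems for doubling sets [9].

The Gaussian mapping is *oblivious*, meaning that its distribution does not depend on $X$. Some restriction of this kind is necessary, since otherwise we could send each query to the index of its nearest neighbor. Let $k^*(d,\lambda,D,\delta)$ be the least $k\ge1$ for which a single random mapping $f:\mathbb R^d\to\ell_2^k$ satisfies Definition 1.1 for every finite $X$ with doubling constant at most $\lambda$. We assume neither linearity nor continuity. Writing $m=\min\{d,\log\lambda\}$, we prove the following for a universal constant $C$.

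1. **Distortion close to 1** (Section 3). For $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\lambda\ge 2$ with $\lambda/\delta\ge C$,
$$k^*(d,\lambda,1+\varepsilon,\delta)=\Theta\left(\min\left\{d,\ \frac{\log\lambda+\log(1/\delta)}{\varepsilon^2}\right\}\right).$$
The upper bound does not need the assumption $\lambda/\delta\ge C$.

2. **Large distortion** (Section 4). For $D\ge C\sqrt m$,
$$k^*(d,\lambda,D,1/2)=1.$$
Linear mappings need dimension $\Omega(m)$ at every distortion.

3. **Intermediate distortion** (Section 5). For $2\le D\le\sqrt m/C$,
$$k^*(d,\lambda,D,1/2)=\Theta(m).$$
This lower bound holds for every target norm, including $\ell_\infty$, a target suggested in [11].

Thus, at the failure probability $1/2$ used by default in [11], the whole trade-off between dimension and distortion is determined up to constant factors. We do not determine the optimal dependence on $\delta$ when $D$ is large.

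Tight lower bounds were known for random linear mappings that preserve lengths [12, 14], and for nonlinear mappings that preserve all distances in a finite set [1, 15]. They do not apply here, because an NN-preserving mapping need not approximately preserve any distance. The embedding in item 2 is an example. We also note that a recent preprint [19] gives a doubling subset of Hilbert space with no finite-dimensional bi-Lipschitz embedding, answering the question discussed in [11]. So a relaxed notion of embedding is unavoidable if the dimension is to depend on $\lambda$ alone.

Our upper bounds are short and use known tools. The first combines the annulus decomposition of [11] with Gordon's inequality [10]. (The proof in [11] can already be made additive in $\log(1/\delta)$, but its nets cost the factor $\log(2/\varepsilon)$.) The second uses the ball partitions of Charikar et al. [5]. It is a relative of locality-sensitive orderings [4], particularly those of stretch $\sqrt d$ due to Filtser [8]. Most of the work lies in showing that no other embedding does better.

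**Algorithmic implications.** Both applications in [11] improve. Substituting item 1 into their data structure lowers its stated space bound from $|X|\lambda^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}$ to $|X|\lambda^{O(\varepsilon^{-2}\log(2/\varepsilon))}$. For finding the nearest of $N$ sets, each with doubling constant $\lambda$, the dimension becomes $O(\varepsilon^{-2}\log(N\lambda))$ in place of $O(\varepsilon^{-2}\log(2/\varepsilon)\log N\log\lambda)$.

## 2 Basic concepts

This section collects notation and the standard inequalities that we use. Throughout, $\lambda\ge2$ is an integer, $\delta\in(0,1/2]$, and $C$ denotes a universal constant that may change from line to line. All implied constants are universal. Norms are Euclidean, except in a target space declared to be general.

**Doubling constant.** The doubling constant $\lambda_X$ is the least $\lambda$ such that each closed ball of the metric space $X$ is covered by $\lambda$ closed balls of half its radius. Hence a subset of $X$ of diameter at most $a$ is a union of $\lambda_X^{s+1}$ sets of diameter at most $2^{-s}a$, for each integer $s\ge0$. We have $\lambda_X\le|X|$, and comparing volumes gives $\lambda_X\le5^d$ for $X\subseteq\mathbb R^d$.

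**Instances with one near point.** Suppose that $X$ is finite, $p\in X$, and every other $x\in X$ has $\|x-q\|>Dc\|p-q\|$. On the event in Definition 1.1, only $p$ can attain $\operatorname{dist}(f(q),f(X))$. Therefore, with probability at least $1-\delta$,
$$\forall x\in X\setminus\{p\},\quad\|f(x)-f(q)\|>c\|f(p)-f(q)\|.\tag{2}$$

**Gaussian width.** For bounded $T\subseteq\mathbb R^n$ put $E_T=\mathbb E\sup_{x\in T}|\langle g,x\rangle|$, where $g$ is a standard Gaussian vector. Let $a_0\ge\dots\ge a_L>0$ and $2\le N_1\le\dots\le N_L$. Suppose that $T\subseteq B(0,a_0)$, and that for each $1\le s\le L$ it is a union of $N_s$ sets of diameter at most $a_s$. Dudley's chaining bound (see [22]) gives
$$E_T\le C\sum_{s=1}^La_{s-1}\sqrt{\log N_s}+a_L\sqrt n.\tag{3}$$
By Gaussian concentration, the supremum exceeds $E_T+a_0u$ with probability at most $e^{-u^2/2}$.

**Random projections.** Let $G$ be a $k\times d$ matrix with independent $N(0,1/k)$ entries, and let $u>0$. The inequalities of Chevet and Gordon, combined with concentration [10, 22], give
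$$\Pr\Big[\sup_{x\in T}\|Gx\|\ge1+\tfrac{E_T+u}{\sqrt k}\Big]\le e^{-u^2/2}\qquad(T\subseteq B(0,1)),\tag{4}$$
$$\Pr\Big[\inf_{x\in T}\|Gx\|\le1-\tfrac{E_T+1+u}{\sqrt k}\Big]\le e^{-u^2/2}\qquad(T\subseteq S^{d-1}).\tag{5}$$
We also use two small ball estimates (see [11] and [6]). If $V$ is a uniformly random $n$-dimensional subspace of $\mathbb R^{2n}$, then for fixed nonzero vectors $x,v$,
$$\Pr[\|Gx\|\le u\|x\|]\le(3u)^k,\qquad\Pr[\operatorname{dist}(v,V)\le u\|v\|]\le(2u)^n.\tag{6}$$

**Correlated pairs.** Let $q$ be uniform in $\{-1,1\}^d$, and obtain $p$ by flipping each coordinate independently with probability $(1-\varrho)/2$. The hypercontractive inequality (see [18]) states that
$$\mathbb E[\phi(q)\psi(p)]\le\|\phi\|_{1+\varrho^2}\|\psi\|_2.\tag{7}$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. If $g,g'$ are standard Gaussian vectors with correlation in $[0,3/4]$, then Borell's reverse inequality [3] (see also [17]) gives
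$$\Pr[g\in A,\ g'\in A']\ge(\gamma(A)\gamma(A'))^4.\tag{8}$$

A *$t$-partner* of $q\in\mathbb R^n$ is $q'=e^{-t}q+\sqrt{1-e^{-2t}}\,g$, with $g$ a fresh standard Gaussian vector. When $q\sim\gamma$, we write $\Pr_t$ for the law of $(q,q')$, which is symmetric. A $t$-partner of a $t$-partner is a $2t$-partner. Consequently, two independent $t$-partners of one $\gamma$-distributed point have law $\Pr_{2t}$.

## 3 The case of distortion close to 1

We begin with the upper bound. The set $X$ may be infinite here.

**Theorem 3.1.** *Let $X\subseteq\mathbb R^d$ have $\lambda_X\le\lambda$, let $\varepsilon\in(0,1/2]$, and let $k\ge C\varepsilon^{-2}\log(\lambda/\delta)$. For any $p,q\in\mathbb R^d$ and $r>0$, with probability at least $1-\delta$:*

1. *$\|Gp-Gq\|\le(1+\varepsilon)\|p-q\|$.*
2. *All $x\in X$ with $\|x-q\|\ge r$ have $\|Gx-Gq\|>(1-\varepsilon)r$.*

*Proof.* Normalize so that $q=0$ and $r=1$. By (4), the first assertion fails with probability at most $e^{-k\varepsilon^2/8}$.

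For $i\ge0$ let $X_i=\{x\in X:2^i\le\|x\|<2^{i+1}\}$. For each $s\ge 0$, this is a union of $\lambda^{s+3}$ sets of diameter at most $2^{i-s}$. The mapping $x\mapsto x/\|x\|$ is $2^{-i}$-Lipschitz on $X_i$. So by (3) with $L\to\infty$, its image $T_i$ satisfies $E_{T_i}+1\le C\sqrt{\log\lambda}\le\varepsilon\sqrt k/2$. Now (5) gives
$$\Pr[\exists x\in X_i,\ \|Gx\|\le1-\varepsilon]\le e^{-k\varepsilon^2/8}.$$
We use this estimate for $i<16$.

For $i\ge16$, split $X_i$ into at most $\lambda^{i+3}$ sets $Y$ of diameter at most $1$, and choose a point $y$ in each. By (3), $E_{Y-y}\le\sqrt k$. If $x\in Y$ and $\|Gx\|\le1$, then either $\|G(x-y)\|\ge2^{i/2}+2$, or $\|Gy\|\le2^{i/2}+3\le4\cdot2^{-i/2}\|y\|$. By (4) and (6),
$$\Pr[\exists x\in X_i,\ \|Gx\|\le1]\le\lambda^{i+3}\left(e^{-k2^{i-1}}+(12\cdot2^{-i/2})^k\right)\le2\lambda^{i+3}2^{-ik/4}\le2^{-ik/8}.$$
The total failure probability is at most $17e^{-k\varepsilon^2/8}+2^{1-2k}\le\delta$. $\square$

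**Remark 3.1.** For finite $X$, it follows that $G$ is NN-preserving with distortion $D=\frac{1+\varepsilon}{1-\varepsilon}$. Indeed, let $p$ be the nearest neighbor of $q$ and take $r=Dc\|p-q\|$. If $q\in X$, use instead that $G$ is almost surely injective on $X$. Also, taking $q=x_0$, $r=(1+2\varepsilon)\operatorname{dist}(x_0,X\setminus\{x_0\})$ and accuracy $\varepsilon/3$ yields both conclusions of [11, Theorem 4.1], with (1) replaced by $O(\varepsilon^{-2}\log(\lambda/\delta))$.

We next show that nonlinear mappings cannot do better.

**Theorem 3.2.** *Let $\varepsilon\in(0,1]$ and $\lambda/\delta\ge C_0$, where $C_0$ is a universal constant. Suppose that $f:\mathbb R^d\to\ell_2^k$ is NN-preserving, with distortion $1+\varepsilon$ and failure probability $\delta$, for all sets of at most $\lambda$ points. Then $k=\Omega(\min\{d,\varepsilon^{-2}\log(\lambda/\delta)\})$.*

The proof turns $f$ into a family of small subsets of the cube and applies hypercontractivity, as in the data structure lower bounds of [2, 20]. Rounding $f(q)$ to an $\varepsilon$-net would lose a factor $\log(1/\varepsilon)$. We avoid this with a coarser random perturbation, in the spirit of [1].

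*Proof.* We may assume that $d\ge C_1\varepsilon^{-2}\log(\lambda/\delta)$ for a large constant $C_1$. Otherwise we weaken the hypothesis, by increasing $\varepsilon$, then increasing $\delta$, then decreasing $\lambda$, until the right side lies in $[d/2,d]$. If the allowed range of parameters is exhausted first, then $d=O(1)$ and the claim is trivial.

Put $\theta=4\delta/(\lambda-1)$ and $M=\log(1/\theta)=\Theta(\log(\lambda/\delta))$. We may assume that $k\le M/\varepsilon^2$.

*A random instance.* Let $\mu$ be the uniform measure on $\{-1,1\}^d$. Draw $(q,p)$ as in (7) with $1-\varrho=(1+\varepsilon)^{-6}$, so that $\varrho\le\min\{6\varepsilon,63/64\}$. Independently draw $x_1,\dots,x_{\lambda-1}\sim\mu$. By Chernoff's bound, except with probability $\delta/10$, the Hamming distance from $q$ to $p$ is at most $(1+\varepsilon)^{-5}d/2$, and that from $q$ to each $x_i$ exceeds $(1+\varepsilon)^{-1}d/2$. In that case $\|x_i-q\|>(1+\varepsilon)^2\|p-q\|$. By (2) with $c=1+\varepsilon$ and averaging, we can fix a deterministic $f$ such that
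$$\Pr\big[\exists i,\ \|f(x_i)-f(q)\|\le(1+\varepsilon)\|f(p)-f(q)\|\big]\le1.1\delta.$$

Since $f$ has no preferred scale, we define a local one. For $y\in\mathbb R^k$, let $\tau(y)$ be the least $r\ge0$ with $\mu\{x:\|f(x)-y\|\le r\}\ge\theta$. The function $\tau$ is $1$-Lipschitz. Given $q,p$ with $(1+\varepsilon)\|f(p)-f(q)\|\ge\tau(f(q))$, the displayed event has probability at least $1-(1-\theta)^{\lambda-1}\ge1-e^{-4\delta}\ge1.7\delta$. Hence
$$\Pr\big[(1+\varepsilon)\|f(p)-f(q)\|<\tau(f(q))\big]\ge1/3.\tag{9}$$

*A family of small sets.* Set $\kappa=(1+\varepsilon)^{1/3}$ and $s=\varepsilon/(10\sqrt M)$, and note that $1-\kappa^{-2}\ge\varepsilon/3$. For an integer power $R$ of $\kappa$ and $w\in\mathbb R^k$, define
$$S_{R,w}=\left\{x\in\{-1,1\}^d:\ \|f(x)-w\|^2\le(1+ks^2)R^2,\quad\varepsilon R/3\le\tau(f(x))\le3R\right\}.$$
Each $q$ with $\tau(f(q))>0$ selects a random pair $(R,w)$. Here $R$ is determined by $\kappa R\le\tau(f(q))<\kappa^2R$, and $w=f(q)+sRg$ with $g$ a standard Gaussian vector in $\mathbb R^k$.

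Fix $q$ and $x$, and write $v=f(x)-f(q)$. Then
$$\|f(x)-w\|^2-ks^2R^2=\|v\|^2-2sR\langle v,g\rangle+s^2R^2(\|g\|^2-k).$$
By the Gaussian and chi-square tail bounds, with probability at least $1-4\theta$ we have $|\langle v,g\rangle|\le\sqrt{2M}\|v\|$ and $|\|g\|^2-k|\le2\sqrt{kM}+2M\le4M/\varepsilon$. The right side then differs from $\|v\|^2$ by less than $\frac\varepsilon3\max\{R,\|v\|\}^2$. So the first condition defining $S_{R,w}$ holds if $\|v\|\le R/\kappa$, and fails if $\|v\|\ge\kappa R$.

The points $x$ with $\|v\|<\kappa R$ have measure at most $\theta$, so $\mathbb E_g\,\mu(S_{R,w})\le5\theta$. On the event in (9) we have $\|f(p)-f(q)\|<R/\kappa$. Since $\tau$ is $1$-Lipschitz, this gives $\varepsilon R/3\le\kappa R-R/\kappa\le\tau(f(p))\le3R$. By Markov's inequality, for $C_0$ large,
$$\Pr\big[p\in S_{R,w},\ \mu(S_{R,w})\le100\theta\big]\ge\tfrac13-4\theta-\tfrac1{20}\ge\tfrac14.\tag{10}$$

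*The overlap of the family.* Let $\nu$ be the measure on pairs $(R,w)$ given by counting measure in $R$ and by $(2\pi s^2R^2)^{-k/2}dw$ in $w$. We estimate $H=\int\mu(S_{R,w})\,d\nu$ in two ways.

The pair selected by $q$ has a density $\phi_{R,w}(q)\in[0,1]$ with respect to $\nu$. Set this density to zero if $\tau(f(q))=0$. With $\xi=\varrho^2/(1+\varrho^2)$ we have $\|\phi_{R,w}\|_{1+\varrho^2}\le(\mathbb E\phi_{R,w})^{1-\xi}$, and $\int\mathbb E\phi_{R,w}\,d\nu\le1$. By (10), (7) and Hölder's inequality,
$$\frac14\le\int_{\mu(S_{R,w})\le100\theta}(\mathbb E\phi_{R,w})^{1-\xi}\mu(S_{R,w})^{1/2}\,d\nu\le(100\theta)^{1/2-\xi}H^\xi.$$
Here $1/2-\xi\ge(1-\varrho)/2\ge1/128$ and $\xi\le36\varepsilon^2$. Thus $\log H=\Omega(M/\varepsilon^2)$ when $C_0$ is large.

On the other hand, a fixed $x$ belongs to sets $S_{R,w}$ for only $O(\varepsilon^{-2})$ values of $R$. For each of them, $w$ must lie in a ball of radius $R\sqrt{1+ks^2}$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Writing $z=k\varepsilon^2/M=100ks^2$, we obtain
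$$H\le C\varepsilon^{-2}(e+100e/z)^{k/2}.$$
For $C_0$ large, the two estimates give $z\log(e+100e/z)=\Omega(1)$. The left side tends to $0$ with $z$, so $z=\Omega(1)$. $\square$

Theorems 3.1 and 3.2, together with the identity mapping, prove item 1.

## 4 The case of large distortion

**Theorem 4.1.** *If $D\ge C\delta^{-1}\sqrt{\min\{d,\log(\lambda/\delta)\}}$, then $k^*(d,\lambda,D,\delta)=1$.*

We first construct an embedding of a low-dimensional Euclidean space.

**Lemma 4.2.** *There is a random $F:\mathbb R^n\to\mathbb R$ with the following property. For any $p,q\in\mathbb R^n$, $c\ge 1$ and finite $Y\subseteq\mathbb R^n$, with probability at least $1-\delta$, every $x\in Y$ with $\|x-q\|>64c\delta^{-1}\sqrt n\|p-q\|$ satisfies $|F(x)-F(q)|>c|F(p)-F(q)|$.*

*Proof.* For each $j\in\mathbb Z$, let centers arrive according to a unit Poisson process on $\mathbb R^n\times[0,\infty)$. Let $z_j(x)$ be the first center within distance $2^j$ of $x$. We have $z_j(x)\ne z_j(y)$ only if the first center in $B(x,2^j)\cup B(y,2^j)$ misses the intersection of these balls. Writing $\omega_n$ for the volume of the unit ball, we get, as in [5],
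$$\Pr[z_j(x)\ne z_j(y)]\le\frac{2\omega_{n-1}}{\omega_n}2^{-j}\|x-y\|\le2\sqrt n\,2^{-j}\|x-y\|.\tag{11}$$

Put $N=\lceil10\sqrt n\rceil+2$. Reduce the vector $\lfloor\sqrt n\,2^{-j}z_j(x)\rfloor$ coordinatewise modulo $N$, and encode the result as an integer $\chi_j(x)\in[0,N^n)$. Suppose that $4\cdot2^j<\|x-y\|\le8\cdot2^j$. Then $2\cdot2^j<\|z_j(x)-z_j(y)\|\le10\cdot2^j$, so in some coordinate the two integer vectors differ by at least $1$ and by less than $N$. Hence $\chi_j(x)\ne\chi_j(y)$.

With $b=4N^n$, define
$$F(x)=\sum_{j\in\mathbb Z}(\chi_j(x)-\chi_j(0))\,b^j.$$
For fixed $x$, by (11) and the Borel–Cantelli lemma, almost surely only finitely many terms with $j>0$ are nonzero. Set $F(x)=0$ where this fails. Almost surely it fails nowhere on $Y\cup\{p,q\}$. For distinct $x,y$ in this set, let $i$ be the largest index with $\chi_i(x)\ne\chi_i(y)$. Summing a geometric series gives
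$$b^i/2\le|F(x)-F(y)|\le b^{i+1}/4.$$

This settles the case $p=q$. Otherwise, let $a$ be the least integer with $2^a\ge4\delta^{-1}\sqrt n\|p-q\|$. By (11), with probability at least $1-\delta$ we have $z_j(p)=z_j(q)$ for all $j\ge a$, and then $|F(p)-F(q)|\le b^a/4$. A point $x$ as in the statement has $\|x-q\|>8c2^a$. So $\chi_j(x)\ne\chi_j(q)$ for some $j$ with $2^{j-a}>c$, and $|F(x)-F(q)|\ge b^j/2>cb^a/4$. $\square$

*Proof of Theorem 4.1.* Lemma 4.2 with $n=d$ gives distortion $64\sqrt d/\delta$. For the other bound, take $f=F\circ G$, where $G$ has $n=O(\log(\lambda/\delta))$ rows and satisfies Theorem 3.1 with accuracy $1/2$ and failure probability $\delta/2$.

If $q\in X$, it suffices that $f$ is almost surely injective on $X$. Otherwise let $p$ be the nearest neighbor of $q$, and put $r=512c\delta^{-1}\sqrt n\|p-q\|$. With probability at least $1-\delta/2$, all $x\in X$ with $\|x-q\|\ge r$ satisfy
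$$\|Gx-Gq\|>r/2\ge128c\delta^{-1}\sqrt n\|Gp-Gq\|.$$
Now apply Lemma 4.2 to $G(X)$, with $\delta/2$ in place of $\delta$. $\square$

**Remark 4.1.** Nonlinearity is essential. Let $f$ be a random linear mapping from $\mathbb R^n$ to a space of smaller dimension. Take $q=0$, a unit vector $p$, and $X=\{p\}\cup Y$, where $Y$ is a finite subset of the sphere of radius $2D$ containing $2Dp$. If $f(p)=0$, then (2) fails at $2Dp$. Otherwise it fails at all points of the sphere close enough to $\ker f$. As $Y$ increases to a dense set, the probability of (2) therefore tends to $0$. So oblivious linear mappings need dimension at least $\min\{d,\lfloor\log_5\lambda\rfloor\}$, for every $D$.

## 5 The case of intermediate distortion

The main result of this section says that compressing $\mathbb R^{2n}$ by a large constant factor already costs as much distortion as mapping it to the line.

**Theorem 5.1.** *Let $Z$ be a normed space of dimension $k\le n/112$. If $f:\mathbb R^{2n}\to Z$ is NN-preserving for every finite set, with distortion $D$ and failure probability $1/2$, then $D=\Omega(\sqrt n)$.*

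Taking $n=\lfloor\frac12\min\{d,\log_5\lambda\}\rfloor$ gives the lower bound in item 3. The upper bound there follows from Theorem 3.1.

For random partitions, the loss of $\sqrt n$ is known to be necessary [5]. Closeness in $Z$ is not transitive, however, so we need a corresponding statement for pseudometrics that are very stable under small perturbations. Throughout this section $n$ is large, $L=\lceil\log_2n\rceil$ and $K=2^{28}$.

**Lemma 5.2.** *Let $0<t\le1/n$, $\Delta>0$ and $e^{-\sqrt n}\le\beta\le1/2$. Let $Q\subseteq\mathbb R^n$ have $\gamma(Q)\ge\beta$. Let $\rho$ be a pseudometric on $Q$ whose classes of points at distance zero form a finite Borel partition, and let $Q_1,\dots,Q_{8L}\subseteq Q$ be Borel sets. Assume that:*

*(a) If $\rho(q,q')<1$, then $\|q-q'\|\le\Delta$.*

*(b) For every $1\le s\le L$, we have $Q=\bigcup_{i=s}^{8s}Q_i$.*

*(c) For every $i$ and every Borel $A\subseteq Q_i$,*
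$$\Pr\nolimits_{2t/4^i}\big[q,q'\in A,\ \rho(q,q')\le K^{-i}\big]\ge(\gamma(A)/4)^2.$$

*Then $n\sqrt t\le C\Delta\sqrt{\log(1/\beta)}$.*

We construct an approximation $W(q)$ of $q$, and show that a noisy copy of $q$ confines $W(q)$ to a set of small Gaussian width. A correlation test with the noise then gives the bound. The first step is a local analogue of Minty's extension theorem for Hölder mappings [16]. The last resembles the tracing arguments of [7].

*Proof.* *Step 1: a Hölder approximation.* We find $W:Q\to\mathbb R^n$ such that
$$\|W(q)-q\|\le\Delta,\qquad\|W(q_1)-W(q_2)\|\le6\Delta\sqrt{\rho(q_1,q_2)}\quad\text{if }\rho(q_1,q_2)\le\tfrac12.\tag{12}$$
Define
$$\Phi_q(z)=\sup_{q':\,\rho(q,q')<1}\left(\|z-q'\|^2-18\Delta^2\rho(q,q')\right).$$
The function $\Phi_q(z)-\|z\|^2$ is finite and convex. So $\Phi_q$ has a unique minimizer $W(q)$, and $\Phi_q(z)\ge\Phi_q(W(q))+\|z-W(q)\|^2$ for all $z$. By (a),
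$$\|W(q)-q\|^2\le\Phi_q(W(q))\le\Phi_q(q)\le\Delta^2.$$

Now let $u=\rho(q_1,q_2)\le1/2$, write $W_1=W(q_1)$ and $W_2=W(q_2)$, and take $z\in\{W_1,W_2\}$. Every $q'$ occurring in $\Phi_{q_1}(z)$ has $\|z-q'\|\le3\Delta$. Hence the terms with $\rho(q_1,q')\ge1/2$ are nonpositive, while the other $q'$ also occur in $\Phi_{q_2}$. Since $\Phi_{q_2}\ge0$, we get $\Phi_{q_1}(z)\le\Phi_{q_2}(z)+18\Delta^2u$. The same holds with $q_1,q_2$ exchanged. Therefore
$$\|W_1-W_2\|^2\le\Phi_{q_1}(W_2)-\Phi_{q_1}(W_1)\le\Phi_{q_2}(W_2)-\Phi_{q_2}(W_1)+36\Delta^2u\le36\Delta^2u.$$
This proves (12). In particular, $W$ is Borel and takes finitely many values.

*Step 2: heavy balls.* Draw two independent partners of one point. The Cauchy–Schwarz and triangle inequalities give, for any $t',u>0$,
$$\Pr\nolimits_{2t'}[q,q'\in A,\ \rho(q,q')\le2u]\ge\Pr\nolimits_{t'}[q,q'\in A,\ \rho(q,q')\le u]^2.$$
Put $u_i=(4/K)^i=2^{-26i}$ and $U_i(q)=\{q'\in Q:\rho(q,q')\le u_i\}$. Starting from (c) and applying this inequality $2i$ times, we obtain
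$$\Pr\nolimits_{2t}[q\in A,\ q'\in U_i(q)]\ge(\gamma(A)/4)^{2\cdot4^i}\qquad(A\subseteq Q_i).\tag{13}$$
Set $\eta_i=2^{-i-3}\beta$ and $\theta_i=(\eta_i/4)^{2\cdot4^i}$. Let $A_i$ consist of those $q\in Q_i$ whose $2t$-partner lies in $U_i(q)$ with probability less than $\theta_i$. By (13), $\gamma(A_i)\le\eta_i$.

Call $q\in Q$ *$i$-heavy for $x$* if a $t$-partner of $x$ lies in $U_i(q)$ with probability at least $(\eta_i\theta_i)^4$. Fix $q\in Q_i\setminus A_i$. Let $x$ be a $t$-partner of $q$, and $q'$ a $t$-partner of $x$. After centering and scaling, $x$ and $q'$ are standard Gaussian vectors with correlation $e^{-t}/\sqrt{1+e^{-2t}}<3/4$. If $\alpha$ is the probability that $q$ is not $i$-heavy for $x$, then (8) gives
$$(\alpha\theta_i)^4\le\Pr[q\text{ is not $i$-heavy for }x,\ q'\in U_i(q)]\le(\eta_i\theta_i)^4.$$
Thus $\alpha\le\eta_i$. Since $\sum_i2\eta_i\le\beta/4$, it follows from (b) that a pair $(q,x)$ with law $\Pr_t$ satisfies the following with probability at least $3\beta/4$:
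$$q\in Q,\text{ and for each }1\le s\le L\text{ there is }i\in[s,8s]\text{ such that $q$ is $i$-heavy for }x.\tag{14}$$

*Step 3: chaining.* For each $x$, let
$$T_x=\{W(q)-x:\ (q,x)\text{ satisfies (14) and }\|q-x\|\le3\sqrt{nt}\}.$$
This set lies in $B(0,\Delta')$, where $\Delta'=\Delta+3\sqrt{nt}$.

Among the points that are $i$-heavy for $x$, take a maximal family with mutual $\rho$-distances exceeding $2u_i$. Their sets $U_i(q)$ are disjoint, so the family has at most $(\eta_i\theta_i)^{-4}\le\exp(C8^i\log(1/\beta))$ members. The $i$-heavy points thus split into that many sets of $\rho$-diameter at most $4u_i$. By (12) and (14), for each $s\le L$ the set $T_x$ is a union of $\exp(C2^{24s}\log(1/\beta))$ sets of diameter at most $12\Delta'2^{-13s}$. Hence (3) yields
$$E_{T_x}\le C\Delta'\sum_{s=1}^L2^{-13s}\,2^{12s}\sqrt{\log(1/\beta)}+12\Delta'2^{-13L}\sqrt n\le C\Delta'\sqrt{\log(1/\beta)}.\tag{15}$$

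*Step 4: correlation with the noise.* Write $x=aq+\sigma g$, where $a=e^{-t}$ and $\sigma^2=1-a^2\in[t,2t]$. Put $h=\sigma q-ag$. Then $h$ is a standard Gaussian vector independent of $x$, and $q-x=\sigma h-(1-a)x$. Each of the following fails with probability at most $\beta/8$:

- $\|q\|^2$, $\|x\|^2$ and $\|h\|^2$ all lie in $[n/2,2n]$.
- If $q\in Q$, then $|\langle W(q)-q,g\rangle|\le C\Delta\sqrt{\log(1/\beta)}$. Here we use that $g$ is independent of $q$.
- All $v\in T_x$ have $|\langle v,h\rangle|\le C\Delta'\sqrt{\log(1/\beta)}$. Here we use (15) and concentration, conditionally on $x$.

Choose an outcome where these three statements and (14) hold. Then $\|q-x\|\le3\sqrt{nt}$, so $W(q)-x\in T_x$. Moreover,
$$\langle q-x,h\rangle\ge n\sqrt t/2-2tn\ge n\sqrt t/4.$$
On the other hand, since $\sigma\|q\|\le2$,
$$\langle q-x,h\rangle=\langle W(q)-x,h\rangle-\sigma\langle W(q)-q,q\rangle+a\langle W(q)-q,g\rangle\le C\Delta'\sqrt{\log(1/\beta)}.$$
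Thus $n\sqrt t\le C(\Delta+\sqrt{nt})\sqrt{\log(1/\beta)}$. As $\log(1/\beta)\le\sqrt n$, the second summand can be absorbed into the left side. $\square$

*Proof of Theorem 5.1.* We may assume that $n$ is large and $1\le D\le\sqrt n$. Put $J=160L$. Let $\Lambda$ be a finite $2^{-J}$-net of $\mathcal B=B(0,20\sqrt n)\subseteq\mathbb R^{2n}$. Let $\pi:\mathbb R^{2n}\to\Lambda$ be the nearest point mapping, with ties broken by a fixed order, and set $F=f\circ\pi$.

For $1\le j\le J$ put $\Delta_j=32D2^{-j}$. Let $r_j(q)$ be the least $r\ge0$ for which $\{x\in\Lambda:\|f(x)-F(q)\|\le r\}$ has diameter greater than $\Delta_j$. These radii are finite and nonincreasing in $j$, and
$$|r_j(q)-r_j(q')|\le\|F(q)-F(q')\|.\tag{16}$$

*Step 1: choosing a scale.* Independently of $f$ and of each other, draw a standard Gaussian $q\in\mathbb R^{2n}$ and a uniformly random $n$-dimensional subspace $V$. For a given $j$, put $t_j=4^{-j}/n$, and obtain $p$ from $q$ by replacing its $V$-component with a $t_j$-partner in $V$.

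With probability $1-o(1)$, uniformly in $j$, we have $p,q\in\mathcal B$ and $\|p-q\|\le2\cdot2^{-j}$. Then $4D\|\pi(p)-\pi(q)\|\le\Delta_j/2$. Apply (2) with $c=4$, the query $\pi(q)$, and the set
$$\{\pi(p)\}\cup\{x\in\Lambda:\|x-\pi(q)\|>\Delta_j/2\}.$$
It shows that, with probability at least $1/2-o(1)$,
$$4\|F(p)-F(q)\|<r_j(q).\tag{17}$$
Call $j$ *good* for $(f,V,q)$ if (17) has conditional probability at least $1/4$ over $p$. Each $j$ is good with probability at least $1/3-o(1)\ge0.3$.

We now use the rising sun argument of F. Riesz. Call $j$ a *leader* if, for every $j'\in[j,J]$, at least one eighth of the indices in $[j,j']$ are good. Scanning from the left partitions $[1,J]$ into single leaders and intervals in which fewer than one eighth of the indices are good. So the number of leaders is at least the number of good indices minus $J/8$. The expected number of leaders $j\le J-8L$ is therefore at least $0.3J-J/8-8L=J/8$.

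Fix an index $j\le J-8L$ that is a leader with probability at least $1/8$. Whenever it is a leader it is good, so $r_j(q)>0$. Also, for each $1\le s\le L$, more than $s$ indices of $[j,j+8s]$ are then good. Hence
$$j+i\text{ is good for some }i\in[s,8s].\tag{18}$$

*Step 2: the pseudometric.* Given $f$, assign a *type* $(b,\ell)$ to each point $q$ with $r_j(q)>0$. Here $b=\lfloor\log_2r_j(q)\rfloor$, and $\ell$ is the largest $i\in[0,8L]$ with $r_{j+i}(q)\ge K^{-i}r_j(q)$. By monotonicity of the radii and maximality of $\ell$,
$$r_{j+\ell}(q)\ge K^{-\ell}2^b,\qquad r_{j+i}(q)\le2K^{\ell-i}2^b\quad(0\le i\le8L).\tag{19}$$
For two points of the same type $(b,\ell)$, put
$$\rho(q,q')=\min\left\{1,\ \frac{\|F(q)-F(q')\|}{K^\ell2^b}\right\}.$$
For points of different types put $\rho(q,q')=1$. This is a pseudometric, and it does not depend on $V$.

*Step 3: slicing.* This is where we use the dimension of $Z$. Fix $f$ and a point $q$ of type $(b,\ell)$. Let $S_q$ be the set of $q'\in\mathcal B$ of the same type with $\rho(q,q')<1$. Choose a maximal subset of $S_q$ whose images under $F$ have mutual distances at least $K^{-\ell}2^b$. Comparing volumes in $Z$, its size is at most
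$$(3K^{2\ell})^k\le2^{(1+\ell/2)n}.$$
By (19), each $q'\in S_q$ satisfies $\|F(q')-F(y)\|<r_{j+\ell}(y)$ for some chosen $y$. So $S_q$ is a union of at most $2^{(1+\ell/2)n}$ pieces, each of diameter at most $\Delta_{j+\ell}+2^{1-J}\le2\Delta_{j+\ell}$.

Put $\Delta=512D2^{-j-\ell/2}$. Suppose that a piece contains a point $v$ with $\|v-q\|>\Delta$. That piece can meet $q+V$ only if
$$\operatorname{dist}(v-q,V)\le2\Delta_{j+\ell}\le2^{-3-\ell/2}\|v-q\|.$$
By (6) and a union bound over the pieces, with probability at least $1-2^{-n}$ over $V$,
$$S_q\cap(q+V)\subseteq B(q,\Delta).\tag{20}$$

*Step 4: applying the lemma.* With probability at least $1/10$, the index $j$ is a leader, $q\in\mathcal B$, and (20) holds. So we can fix a value of $\ell$ and a parity of $b$ that occur together with these events with probability at least $\beta=2^{-\ell}/40$. Note that $\beta\ge e^{-\sqrt n}$, since $\ell\le8L$.

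By averaging, fix $f$, $V$ and the $V^\perp$-component of $q$ so that the conditional probability is still at least $\beta$. Identify the resulting translate of $V$ with $\mathbb R^n$. Let $Q$ be the set of its points satisfying all these requirements, so that $\gamma(Q)\ge\beta$. Let $Q_i$ consist of those $q\in Q$ for which $j+i$ is good.

We check the hypotheses of Lemma 5.2 with $t=t_j$. Condition (a) follows from (20), and (b) from (18). For (c), let $A\subseteq Q_i$. Draw $p\sim\gamma$ and two independent $t_{j+i}$-partners $q,q'$ of $p$. By the definition of a good index, the event that $q\in A$ and $4\|F(p)-F(q)\|<r_{j+i}(q)$ has probability at least $\gamma(A)/4$. By Cauchy–Schwarz, it holds for both $q$ and $q'$ with probability at least $(\gamma(A)/4)^2$. In that case
$$\|F(q)-F(q')\|<\tfrac14\big(r_{j+i}(q)+r_{j+i}(q')\big)\le\tfrac14\big(r_j(q)+r_j(q')\big).$$
By (16), the radii $r_j(q)$ and $r_j(q')$ differ by a factor less than $2$. Their values of $b$ have the same parity, so they are equal, and $q,q'$ have the same type. The first inequality in the display and (19) now give $\rho(q,q')\le K^{-i}$. Since $(q,q')$ has law $\Pr_{2t/4^i}$, this proves (c).

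Lemma 5.2 yields
$$2^{-j}\sqrt n=n\sqrt{t_j}\le CD2^{-j}\cdot2^{-\ell/2}\sqrt{\ell+4}.$$
The factor $2^{-\ell/2}\sqrt{\ell+4}$ is at most $2$, and hence $D=\Omega(\sqrt n)$. $\square$
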